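# Optimal Safe Peeling for ℓ₀-Regularized Least-Squares in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe peeling shrinks the box constraint of a Branch-and-Bound (BnB) node by means of one dual vector. We determine the smallest box that this information can certify and compute it in linear time. The resulting rule has the inputs and the order of complexity of the rule of Guyard, Monnoyer, Elvira and Herzet, and always dominates it. On some instances it solves the problem at the root, whereas the earlier rule needs exponentially many nodes for every choice of dual vectors. We also give a linear-time rule which uses a restricted eigenvalue, needs no initial box, and is optimal under a checkable condition. Optimal peeling becomes NP-hard without this condition, or with two dual vectors.

## I. Introduction

We study the exact solution of the problem

$$
p^\star=\min_{\mathbf x\in\mathbb R^n}\ \mathrm P(\mathbf x)\triangleq \tfrac12\|\mathbf y-\mathbf A\mathbf x\|^2+\lambda\|\mathbf x\|_0, \tag{1}
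$$

with $\mathbf y\in\mathbb R^m$, $\mathbf A\in\mathbb R^{m\times n}$ and $\lambda>0$. Here $\|\mathbf x\|_0$ is the size of the support of $\mathbf x$.

Exact solvers for (1) are mostly BnB algorithms [2], [3]. They usually confine $\mathbf x$ to a "Big-M" box, whose width governs the quality of their relaxations. Screening tests fix entries to be zero or non-zero from a dual vector [4], [5]. Guyard, Monnoyer, Elvira and Herzet showed that such a vector can also shrink the box, an operation they called *safe peeling* [1, Prop. 1]. Their test is related to range reduction [9] and optimization-based bound tightening [10]. Later work extended dual pruning to other losses and penalties [6], [7] and accelerated the bounding step [8]. Costlier semidefinite relaxations have been developed for cardinality-constrained problems [11], [12]. To our knowledge, the test of [1] is still the strongest linear-time peeling rule for (1).

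In this paper, we replace this sufficient test by an exact characterization of what can be peeled.

- With the data used in [1], we compute the optimal peeled set of every entry in $\mathcal O(m+n)$ operations overall (Prop. 1). One call can replace a tree with $2^{\Omega(n)}$ leaves, even if that tree uses the test of [1] with arbitrary dual vectors, arbitrarily often (Prop. 4).
- With a restricted eigenvalue of $\mathbf A$, we obtain a rule of the same complexity which does not require a valid box (Prop. 2). For well-separated sparse signals in any sufficiently incoherent dictionary, it is exponentially stronger than all rules based on a few dual vectors (Props. 5 and 6).
- The next step beyond either rule is NP-hard (Prop. 3).

Sec. III recalls the BnB framework and the test of [1]. Sec. IV presents the new rules and Sec. V compares tree sizes. All proofs are in the appendices.

## II. Notations

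We write $\mathbf a_i$ for the columns of $\mathbf A$, $\|\cdot\|$ for the Euclidean and spectral norms, and $f(\mathbf x)=\frac12\|\mathbf y-\mathbf A\mathbf x\|^2$. An index set used as a subscript selects entries or columns, except that $\mathbf 1_I$ is the indicator vector of $I$. The first canonical vector is $\mathbf e_1$. We set $[t]_+=\max(t,0)$, $\max\emptyset=-\infty$ and $I\setminus j=I\setminus\{j\}$. For $\mathbf b\ge\mathbf 0$, $\mathrm{top}_k(\mathbf b,I)$ is the sum of the $k$ largest entries of $\mathbf b_I$, or of all of them if $k\ge|I|$. Operation counts refer to arithmetic operations, comparisons and square roots.

## III. Principles of BnB Methods

### A. Pruning

A node $\nu$ partitions $\{1,\dots,n\}$ into sets $\nu_0$, $\nu_1$ and $\nu_\bullet$ of zero, non-zero and free entries. Given bounds $\mathbf l\le\mathbf 0\le\mathbf u$, its feasible set is

$$
\mathcal C=\prod_i\mathcal C_i=\{\mathbf x\in[\mathbf l,\mathbf u]:\ x_i=0\ \ \forall i\in\nu_0,\ \ x_i\ne0\ \ \forall i\in\nu_1\}.
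$$

We assume that $\mathcal C\neq\emptyset$, and that the bounds are finite unless stated otherwise.

Let $\bar p$ be a threshold, in practice the best objective value found so far. Points with $\mathrm P(\mathbf x)>\bar p$ may be discarded. All other points of $\mathcal C$ have at most

$$
K\triangleq\lfloor\bar p/\lambda\rfloor-|\nu_1|
$$

non-zero entries in $\nu_\bullet$. The node is pruned if $K<0$, so we assume $K\ge0$.

### B. Bounding and relaxing

The usual lower bound $r^\nu$ is the minimum over the closure $\overline{\mathcal C}$ of

$$
\mathrm R^\nu(\mathbf x)=f(\mathbf x)+\lambda|\nu_1|+\lambda\sum_{i\in\nu_\bullet}\Big(\frac{[x_i]_+}{u_i}-\frac{[-x_i]_+}{l_i}\Big),
$$

where $0/0=0$. For $\mathbf w\in\mathbb R^m$, put

$$
c=\mathbf y^{\mathrm T}\mathbf w,\qquad \mathbf v=\mathbf A^{\mathrm T}\mathbf w,\qquad b_i^\pm=\max(\pm v_il_i,\pm v_iu_i)\ge0. \tag{2}
$$

The dual function of the relaxation is

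$$
\mathrm D^\nu(\mathbf w)=c-\tfrac12\|\mathbf w\|^2+\lambda|\nu_1|-\sum_{i\in\nu_1}b_i^+-\sum_{i\in\nu_\bullet}[b_i^+-\lambda]_+ .
$$

In this notation, [1, Prop. 1] allows $u_j$ to be replaced by $\alpha\in[0,u_j)$, for $j\in\nu_\bullet$, whenever

$$
\mathrm D^\nu(\mathbf w)+[b_j^+-\lambda]_++\lambda-u_j[v_j]_++\alpha[-v_j]_+>\bar p. \tag{3}
$$

A symmetric test applies to $l_j$. The screening tests of [5], [6] discard a child $\nu'$ of $\nu$ when $\mathrm D^{\nu'}(\mathbf w)>\bar p$.

## IV. Peeling

We let a peeling rule return sets $\mathcal X_j\subseteq\mathcal C_j$, and call them *safe* if

$$
\mathbf x\in\mathcal C\ \text{ and }\ \mathrm P(\mathbf x)\le\bar p\quad\Longrightarrow\quad x_j\in\mathcal X_j\ \text{ for all } j. \tag{4}
$$

The bounds $l_j'=\inf(\mathcal X_j\cup\{0\})$ and $u'_j=\sup(\mathcal X_j\cup\{0\})$ then define a peeled box in the sense of [1]. This format also covers pruning ($\mathcal X_j=\emptyset$) and screening ($\mathcal X_j=\{0\}$ or $0\notin\mathcal X_j$).

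### A. Target peeling strategy

Besides $(\nu,\mathbf l,\mathbf u,\lambda,\bar p)$, a cheap rule reads only some data about $(\mathbf A,\mathbf y)$. It must therefore be safe on the family $\mathcal I$ of all instances of the same size which share these data. Define

$$
\mathrm E(\mathbf x)=\inf_{(\mathbf A',\mathbf y')\in\mathcal I}\tfrac12\|\mathbf y'-\mathbf A'\mathbf x\|^2,\qquad
\pi_j(t)=\inf_{\mathbf x\in\mathcal C,\ x_j=t}\mathrm E(\mathbf x)+\lambda\|\mathbf x\|_0 .
$$

The next statement is immediate from these definitions.

**Lemma 1.** *The sets $\mathcal X_j^{\rm opt}=\{t\in\mathcal C_j:\pi_j(t)\le\bar p\}$ are safe for every instance of $\mathcal I$. Any sets $\mathcal X_j$ with this property contain all $t$ such that $\pi_j(t)<\bar p$.*

We call the sets $\mathcal X_j^{\rm opt}$ *optimal* for the data. Apart from ties $\pi_j(t)=\bar p$, no rule reading these data can remove more, whatever its running time. Note that each value $\pi_j(t)$ is itself defined by a non-convex ℓ₀ problem.

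### B. Tractable implementation

Test (3) reads the data $(\mathbf w,c,\mathbf v)$. Rescaling a non-zero $\mathbf w$ does not change $\mathcal I$, so we take $\|\mathbf w\|=1$. Let $\chi_j(t)=1$ if $j\in\nu_\bullet$ and $t\ne0$, and $\chi_j(t)=0$ otherwise. For $0\le k\le K$ and $\chi\in\{0,1\}$, define

$$
\rho_k=\sqrt{2(\bar p-\lambda|\nu_1|-\lambda k)},
$$

$$
H^\pm_{j,\chi}=\sum_{i\in\nu_1\setminus j}b_i^\pm+\max_{0\le k\le K-\chi}\Big(\mathrm{top}_k(\mathbf b^\pm,\nu_\bullet\setminus j)+\rho_{k+\chi}\Big). \tag{5}
$$

Our main result is the following.

**Proposition 1.** *Let $\|\mathbf w\|=1$ and, for every $j\in\{1,\dots,n\}$, let*

$$
\mathcal X_j=\big\{t\in\mathcal C_j:\ -H^-_{j,\chi_j(t)}\le c-v_jt\le H^+_{j,\chi_j(t)}\big\}. \tag{6}
$$

*i) These sets are safe, and optimal for the data $(\mathbf w,c,\mathbf v)$.*

*ii) They exclude every value removed by test (3), by its symmetric version or by the screening tests, at $\mathbf w$ or at any real multiple of $\mathbf w$.*

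*iii) Given $\mathbf A^{\mathrm T}\mathbf w$, all $n$ sets can be computed in $\mathcal O(m+n)$ operations.*

The proof is given in App. A. For $j\in\nu_\bullet$, (6) bounds any non-zero $x_j$ from above by $(H^+_{j,1}-c)/|v_j|$ if $v_j<0$, and by $(c+H^-_{j,1})/v_j$ if $v_j>0$. In the second case, test (3) at $\mathbf w$ can only set $u_j$ to zero or leave it unchanged. Rule (6) also peels the entries in $\nu_1$, and it can bound entries away from zero.

Knowing all of $\mathbf y$ would not improve the box. For $\mathbf x\ne\mathbf 0$, the matrix $\mathbf A'=\mathbf w\mathbf v^{\mathrm T}+(\mathbf y-c\mathbf w)\mathbf x^{\mathrm T}/\|\mathbf x\|^2$ satisfies $\mathbf A'^{\mathrm T}\mathbf w=\mathbf v$ and attains $\mathrm E(\mathbf x)=\frac12(c-\mathbf v^{\mathrm T}\mathbf x)^2$ with the true $\mathbf y$.

The rule aggregates the rows of $\mathbf A$ while keeping the discrete structure, in the spirit of surrogate constraints [13] and knapsack filtering [14]. Its linear complexity relies on a median search, as in [15].

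### C. Peeling without an initial box

Let $\hat{\mathbf x}$ be any point, typically the incumbent. Put $\hat{\mathbf w}=\mathbf y-\mathbf A\hat{\mathbf x}$ and $\hat{\mathbf v}=\mathbf A^{\mathrm T}\hat{\mathbf w}$. Suppose that we know some $\kappa>0$ such that

$$
\|\mathbf A\mathbf h\|^2\ge\kappa\|\mathbf h\|^2\quad\text{whenever}\quad\|\mathbf h\|_0\le s\triangleq\min\big(n,\lfloor\bar p/\lambda\rfloor+\|\hat{\mathbf x}\|_0\big). \tag{7}
$$

For unit-norm columns with coherence $\mu=\max_{i\ne j}|\mathbf a_i^{\mathrm T}\mathbf a_j|$, Gershgorin's theorem allows $\kappa=1-(s-1)\mu$ when this number is positive.

In this subsection, $\mathbf l$ and $\mathbf u$ may have infinite entries. Let $\mathbf z=\hat{\mathbf x}+\hat{\mathbf v}/\kappa$, let $d_i$ be the distance from $z_i$ to $[l_i,u_i]$, and let $\hat b_i=[\frac\kappa2(z_i^2-d_i^2)-\lambda]_+$. For $\chi\in\{0,1\}$ with $\chi\le K$, define

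$$
\begin{aligned}
\Delta_{j,\chi}={}&\bar p-\tfrac12\|\hat{\mathbf w}\|^2+\tfrac1{2\kappa}\|\hat{\mathbf v}\|^2-\lambda(|\nu_1|+\chi)\\
&-\frac\kappa2\Big(\sum_{i\in\nu_1\setminus j}d_i^2+\sum_{i\notin\nu_1,\ i\ne j}z_i^2\Big)+\mathrm{top}_{K-\chi}(\hat{\mathbf b},\nu_\bullet\setminus j),
\end{aligned}
$$

and set $\Delta_{j,\chi}=-\infty$ if $\chi>K$.

**Proposition 2.** *Under (7), the sets*

$$
\mathcal X_j=\big\{t\in\mathcal C_j:\ \tfrac\kappa2(t-z_j)^2\le\Delta_{j,\chi_j(t)}\big\} \tag{8}
$$

*are safe and bounded. Given $\hat{\mathbf w}$ and $\hat{\mathbf v}$, they can all be computed in $\mathcal O(m+n)$ operations. They are optimal for the data $(\hat{\mathbf x},\hat{\mathbf w},\hat{\mathbf v})$ and (7), provided that $m\ge s+2$ and*

$$
\max_{|I|=s}\|\hat{\mathbf v}_I\|^2\le\kappa\|\hat{\mathbf w}\|^2. \tag{9}
$$

Condition (9) can be checked in linear time and is not needed for safety. At the root, with infinite bounds and $\bar p\ge p^\star$, rule (8) produces the valid box that [1] assumes to be given.

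Restricted eigenvalues were used to derive global Big-M constants in [2]. Separable quadratic bounds were obtained from a ridge term in [4] and from the smallest eigenvalue of $\mathbf A^{\mathrm T}\mathbf A$ in [16]. Neither source of curvature is available in (1) when $n>m$.

The next lemma quantifies how much rule (8) peels.

**Lemma 2.** *Apply (8) at the root, with $\hat{\mathbf x}\in[\mathbf l,\mathbf u]$, $\bar p=\mathrm P(\hat{\mathbf x})$ and $\hat v_i=0$ whenever $\hat x_i\ne0$. Let $\omega_i=\frac\kappa2\hat x_i^2-\lambda$ if $\hat x_i\ne0$, and $\omega_i=\lambda-\frac1{2\kappa}\hat v_i^2$ otherwise. Put $\Gamma=\sum_i[-\omega_i]_+$. Then every non-zero $t\in\mathcal X_j$ satisfies $|t-z_j|\le\sqrt{2\Gamma/\kappa}$. If $\omega_j>\Gamma$, then $t\in\mathcal X_j$ is zero if and only if $\hat x_j$ is zero.*

These widths do not depend on the initial box. When all $\omega_i$ are positive, the lemma certifies that $\hat{\mathbf x}$ is optimal. Optimality conditions of this type were given earlier in [17], [18].

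### D. Limits of tractability

One may hope to treat several dual vectors jointly, or to drop condition (9). Unless P = NP, neither can be done optimally in polynomial time.

**Proposition 3.** *With $\bar p$ part of the input, it is NP-hard to decide whether the optimal sets are empty:*

*i) when the data consist of two triples $(\mathbf w,c,\mathbf v)$;*

*ii) when the data are those of Prop. 2 and (9) is not assumed, even with infinite bounds and $m\ge s+2$.*

### E. Propagating peeling down the tree

Property (4) is preserved under intersection, and remains true when $\mathcal C$ shrinks or $\bar p$ decreases. As in [1, Lem. 3 and 4], our rules can thus be combined, repeated, and inherited by child nodes.

## V. Tree-Size Results

### A. Setup

Each node carries a product set $\mathcal X=\prod_i\mathcal X_i$, equal to the initial box at the root. A procedure may shrink $\mathcal X$ to a smaller product set any finite number of times. It may also branch on an index $j$, splitting $\mathcal X_j$ into $\mathcal X_j\cap\{0\}$ and $\mathcal X_j\setminus\{0\}$. A node can be a leaf only if $\mathcal X$ is empty or all its points have the same support. The branching rule is arbitrary, and so is $\bar p\ge p^\star$.

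### B. Competing procedures

A *relaxation-based* procedure shrinks nodes only in the following ways:

- (a) It prunes $\nu$ if $r^\nu\ge\bar p$.
- (b) It fixes a free index if one of the two corresponding children passes (a).
- (c) It lowers $u_j$ to $\alpha\ge0$ if the relaxation with $j$ placed in $\nu_1$ and with the constraint $x_j\ge\alpha$ has value at least $\bar p$. It treats $l_j$ symmetrically.

The left-hand side of (3) is a lower bound on the value in (c) [1, App. A]. This class therefore contains the peeling of [1] and the tests of [5], [6] applied to (1), for all choices of dual vectors.

Given a subspace $W\subseteq\mathbb R^m$ with orthogonal projector $\boldsymbol\Pi_W$, let

$$
\mathrm Q_W(\mathbf x)=\tfrac12\|\boldsymbol\Pi_W(\mathbf y-\mathbf A\mathbf x)\|^2+\lambda\|\mathbf x\|_0 .
$$

In a *$d$-vector* procedure, each shrinking step keeps all points of $\mathcal X$ with $\mathrm Q_W(\mathbf x)<p^\star$, for some $W$ of dimension at most $d$. The subspace may change at every step. Any safe rule reading only $d$ triples $(\mathbf w,c,\mathbf v)$ is of this type, since it cannot distinguish $(\mathbf A,\mathbf y)$ from $(\boldsymbol\Pi_W\mathbf A,\boldsymbol\Pi_W\mathbf y)$.

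Steps (a)–(c) are of this type with $d=1$. Indeed, let $W$ be spanned by the residual at a minimizer of the convex problem involved. Projecting the loss on $W$ changes neither its value nor its gradient at this point, so the optimal value is unchanged.

### C. Computational gains

We first compare Prop. 1 with every possible use of test (3).

**Proposition 4.** *There is an absolute constant $c_0>0$ such that, for every $k\ge1$, some instance of (1) with $(m,n)=(2k,8k)$ has a unique minimizer $\mathbf x^\star$ and the following properties. Take $\bar p=p^\star$ and $\mathbf u=-\mathbf l=\|\mathbf x^\star\|_\infty\mathbf 1$.*

*i) One application of rule (6) at the root, with $\mathbf w=\mathbf y/\|\mathbf y\|$, determines the support of $\mathbf x^\star$.*

*ii) Every relaxation-based procedure generates at least $2^{\lfloor c_0n\rfloor}$ leaves.*

The vector in i) is simply the normalized residual of $\mathbf x=\mathbf 0$. Dual vectors alone nevertheless have a limit, which applies to every instance.

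**Proposition 5.** *Let $\mathbf x^\star\in[\mathbf l,\mathbf u]$ be a minimizer of (1) and let $\gamma\in(1,2]$. Let $T$ be a non-empty subset of its support with $\gamma x_i^\star\in[l_i,u_i]$ for all $i\in T$. Put $\Lambda=\|\mathbf A_T\|^2\|\mathbf x^\star_T\|_\infty^2/(2\lambda)$. Then every $d$-vector procedure generates at least $2^q$ leaves, where*

$$
q=\Big\lfloor\frac{(1-1/\gamma)|T|-d}{\Lambda+1}\Big\rfloor .
$$

Both lower bounds count nodes in the manner of Jeroslow [19]. The second also uses a vertex argument of Shapley–Folkman type [20]. Rule (8) escapes this limit on every sufficiently incoherent dictionary.

**Proposition 6.** *Let $\mathbf A$ have unit-norm columns and coherence $\mu\le1/(16Lk)$. Let $\lambda=1/8$ and $\mathbf y=\mathbf A\mathbf x^\dagger+\mathbf n$. Assume that $\mathbf x^\dagger$ has $k$ non-zero entries with magnitudes in $[1,L]$, that $\|\mathbf n\|^2\le k/4$, and that $\|\mathbf A^{\mathrm T}\mathbf n\|_\infty\le1/8$. Let $\hat{\mathbf x}$ be the least-squares fit on $\{i:|\mathbf a_i^{\mathrm T}\mathbf y|>1/2\}$, and let $\bar p=\mathrm P(\hat{\mathbf x})$.*

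*i) Condition (7) holds with $\kappa=3/4$. One application of (8) at the root, with infinite bounds, returns $\mathcal X_j=\{\hat x_j\}$ for all $j$.*

*ii) Let $M\ge\|\hat{\mathbf x}\|_\infty$, and let $k'$ be the number of indices with $0<|\hat x_i|\le M/2$. Every $d$-vector procedure started from $[-M,M]^n$ generates at least $2^{\lfloor(k'/2-d)/(7L^2)\rfloor}$ leaves.*

For $M\ge2\|\hat{\mathbf x}\|_\infty$ we have $k'=k$. With $L$ fixed, the tree then has $2^{\Omega(k)}$ leaves, even if $k/4$ dual vectors are exploited jointly and optimally at every step.

## VI. Conclusion

The optimal peeling rule for one dual vector has a closed form and the same order of complexity as the test of [1], and it can reduce the tree size exponentially. A restricted eigenvalue brings a further exponential gain and removes the need for an initial box.

Our results are theoretical, and we have not measured running times. Optimality is relative to the data read by each rule. Rule (8) requires a known $\kappa>0$, which coherence supplies only for $s<1+1/\mu$. The lower bounds do not cover semidefinite relaxations, general cutting planes or branching on intervals.

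## Appendix A. Proofs of the Main Results

### A. Proof of Proposition 1

*i)* Every instance of $\mathcal I$ satisfies $\|\mathbf y'-\mathbf A'\mathbf x\|\ge|c-\mathbf v^{\mathrm T}\mathbf x|$ by the Cauchy–Schwarz inequality. Equality holds for $(\mathbf w\mathbf v^{\mathrm T},c\mathbf w)\in\mathcal I$. Hence $\mathrm E(\mathbf x)=\frac12(c-\mathbf v^{\mathrm T}\mathbf x)^2$.

Fix $t\in\mathcal C_j$ and let $\chi=\chi_j(t)$. Since $\mathcal C\ne\emptyset$, the set $\mathcal C_i$ is dense in $[l_i,u_i]$ for each $i\in\nu_1$. By continuity of $\mathrm E$,

$$
\pi_j(t)=\min\big\{\mathrm E(\mathbf x)+\lambda|\nu_1|+\lambda\|\mathbf x_{\nu_\bullet}\|_0:\ \mathbf x\in\overline{\mathcal C},\ x_j=t\big\}.
$$

The minimum is attained by lower semi-continuity and compactness.

Let $\mathcal Z_k$ be the set of $\mathbf x\in\overline{\mathcal C}$ with $x_j=t$ and at most $k$ non-zero entries in $\nu_\bullet\setminus j$. Then $\pi_j(t)\le\bar p$ if and only if $|c-\mathbf v^{\mathrm T}\mathbf x|\le\rho_{k+\chi}$ for some $0\le k\le K-\chi$ and some $\mathbf x\in\mathcal Z_k$.

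On $\mathcal Z_k$, the sum $\sum_{i\ne j}v_ix_i$ has maximum $B_k^+$ and minimum $-B_k^-$, where

$$
B_k^\pm=\sum_{i\in\nu_1\setminus j}b_i^\pm+\mathrm{top}_k(\mathbf b^\pm,\nu_\bullet\setminus j)\ge 0.
$$

It takes all intermediate values, because $\mathcal Z_k$ is stable when the entries other than $j$ are multiplied by a common factor in $[0,1]$. Therefore $\pi_j(t)\le\bar p$ if and only if

$$
c-v_jt\in\bigcup_{0\le k\le K-\chi}\big[-B_k^--\rho_{k+\chi},\ B_k^++\rho_{k+\chi}\big].
$$

All these intervals contain $0$, so their union is $[-H^-_{j,\chi},H^+_{j,\chi}]$. Both sets are empty if $\chi>K$. Thus (6) equals $\mathcal X_j^{\rm opt}$, and Lem. 1 gives safety.

*ii)* Let $\mathbf w'=\sigma\mathbf w$, and let $c',\mathbf v',\mathbf b'^+$ be the quantities (2) for $\mathbf w'$. The inequality $a^2/2\ge\sigma a-\sigma^2/2$ gives

$$
\mathrm E(\mathbf x)+\lambda\|\mathbf x\|_0\ge c'-\tfrac12\|\mathbf w'\|^2+\sum_i\big(\lambda\|x_i\|_0-v_i'x_i\big).
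$$

For $\mathbf x\in\mathcal C$, the $i$-th term is zero if $i\in\nu_0$. It is at least $\lambda-b_i'^+$ if $i\in\nu_1$, and at least $-[b_i'^+-\lambda]_+$ if $i\in\nu_\bullet$. The right-hand side is thus at least $\mathrm D^\nu(\mathbf w')$. The same argument gives the bound $\mathrm D^{\nu'}(\mathbf w')$ on any child $\nu'$, which covers screening.

If $j\in\nu_\bullet$ and $\alpha<x_j\le u_j$, the $j$-th term is at least $\lambda-u_j[v_j']_++\alpha[-v_j']_+$. For $t>\alpha$, $\pi_j(t)$ is therefore at least the left-hand side of (3) at $\mathbf w'$. Lower bounds are treated symmetrically.

*iii)* The sequence $k\mapsto\rho_{k+\chi}$ is decreasing and concave. Apply Lem. 3 of App. B to (5), for both signs and both values of $\chi$. Normalizing $\mathbf w$ and computing $c$ and $\mathbf b^\pm$ costs $\mathcal O(m+n)$. ∎

### B. Proof of Proposition 2

Let $\mathbf g=\hat{\mathbf v}/\|\hat{\mathbf w}\|$, with $\mathbf g=\mathbf 0$ if $\hat{\mathbf w}=\mathbf 0$. Writing $\mathbf h=\mathbf x-\hat{\mathbf x}$, define

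$$
\begin{aligned}
\mathrm F_1(\mathbf x)&=\tfrac12\|\hat{\mathbf w}\|^2-\hat{\mathbf v}^{\mathrm T}\mathbf h+\tfrac12(\mathbf g^{\mathrm T}\mathbf h)^2=\tfrac12\big(\|\hat{\mathbf w}\|-\mathbf g^{\mathrm T}\mathbf h\big)^2,\\
\mathrm F_2(\mathbf x)&=\tfrac12\|\hat{\mathbf w}\|^2-\hat{\mathbf v}^{\mathrm T}\mathbf h+\tfrac\kappa2\|\mathbf h\|^2=\tfrac12\|\hat{\mathbf w}\|^2-\tfrac1{2\kappa}\|\hat{\mathbf v}\|^2+\tfrac\kappa2\|\mathbf x-\mathbf z\|^2 .
\end{aligned} \tag{10}
$$

A point with more than $\lfloor\bar p/\lambda\rfloor$ non-zero entries has a penalty of at least $\lambda(\lfloor\bar p/\lambda\rfloor+1)>\bar p$. Such points affect neither (4) nor $\mathcal X_j^{\rm opt}$. All other points satisfy $\|\mathbf h\|_0\le s$, so that $f\ge\mathrm F_2$ there by (7).

We minimize $\mathrm F_2+\lambda\|\cdot\|_0$ over those remaining points of $\mathcal C$ which have $x_j=t$. Let $\chi=\chi_j(t)$. There is no such point if $\chi>K$. Otherwise, the entries $i\neq j$ contribute as follows.

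- An entry in $\nu_0$ costs $\frac\kappa2z_i^2$.
- An entry in $\nu_1$ has infimal cost $\lambda+\frac\kappa2d_i^2$.
- An entry in $\nu_\bullet$ costs $\frac\kappa2z_i^2$ if it is zero. Allowing it to be non-zero saves $\hat b_i$, and this is allowed for at most $K-\chi$ entries.

The infimum is thus $\bar p+\frac\kappa2(t-z_j)^2-\Delta_{j,\chi}$, which proves safety. Boundedness is clear. The complexity follows from (11) below and linear-time selection [21].

Finally, (9) and the Cauchy–Schwarz inequality give $(\mathbf g^{\mathrm T}\mathbf h)^2\le\kappa\|\mathbf h\|^2$ for $\|\mathbf h\|_0\le s$. If also $m\ge s+2$, Lem. 4 yields $\mathrm E=\mathrm F_2$ at all the remaining points. Hence (8) equals $\mathcal X_j^{\rm opt}$. ∎

### C. Proof of Lemma 2

We have $\mathrm F_2(\mathbf x)+\lambda\|\mathbf x\|_0=\bar p+\sum_i\varphi_i(x_i)$, where:

- if $\hat x_i\ne0$, then $\varphi_i(0)=\omega_i$ and $\varphi_i(t)=\frac\kappa2(t-z_i)^2$ for $t\ne0$;
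- if $\hat x_i=0$, then $\varphi_i(0)=0$ and $\varphi_i(t)=\frac\kappa2(t-z_i)^2+\omega_i$ for $t\ne0$.

In both cases $\varphi_i\ge-[-\omega_i]_+$. By the previous proof, $t\in\mathcal X_j$ implies $\varphi_j(t)+[-\omega_j]_+\le\Gamma$. The left-hand side is at least $\frac\kappa2(t-z_j)^2$ if $t\ne0$. It is at least $\omega_j$ if exactly one of $t$ and $\hat x_j$ is zero. ∎

### D. Proof of Proposition 3

Let $\sigma_1,\dots,\sigma_n$ and $\Sigma\le\sum_i\sigma_i$ be positive integers, and write $\sigma(I)=\sum_{i\in I}\sigma_i$. Deciding whether $\sigma(I)=\Sigma$ for some $I$ is the subset-sum problem. It is NP-hard, and remains so if $|I|=k\ge1$ is prescribed. We work at the root.

*i)* Take $\mathbf a_i=2k(1,\sigma_i)^{\mathrm T}$, $\mathbf y=2k(k,\Sigma)^{\mathrm T}$, $\lambda=1$, $\bar p=k$ and the box $[-1,1]^n$. Let the dual vectors be the canonical basis of $\mathbb R^2$, so that $\mathrm E=f$.

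If $\|\mathbf x\|_0<k$, the first row gives $f(\mathbf x)\ge2k^2>\bar p$. Hence $\mathrm P(\mathbf x)\le\bar p$ if and only if $\|\mathbf x\|_0=k$ and $\mathbf A\mathbf x=\mathbf y$. This means that $\mathbf x=\mathbf 1_I$ with $|I|=k$ and $\sigma(I)=\Sigma$. The infima defining $\pi_j$ are attained, so the optimal sets are non-empty exactly when such an $I$ exists.

*ii)* Let $\delta=\Sigma/\|\boldsymbol\sigma\|^2$ and $\tau=\min(1,\delta/(n+2))$. Take $m=n+2$, $\kappa=1$, $\lambda=\frac12$ and

$$
\hat{\mathbf w}=\tau\mathbf e_1,\qquad\hat{\mathbf v}=\delta\boldsymbol\sigma,\qquad\hat{\mathbf x}=\mathbf 1-\hat{\mathbf v},\qquad\bar p=\tfrac12\big(\tau^2-\|\hat{\mathbf v}\|^2+n\big).
$$

These data are realized by the matrix $\mathbf A$ stacking $\hat{\mathbf v}^{\mathrm T}/\tau$, the identity and a zero row, with $\mathbf y=\mathbf A\hat{\mathbf x}+\hat{\mathbf w}$. Since $\|\hat{\mathbf v}\|^2=\delta\Sigma\le n$, we have $0<\bar p\le(n+1)/2$.

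By Lem. 4, coercivity of $\mathrm F_2$ and $\mathrm F_1\ge0$, the optimal sets are non-empty if and only if $\max(\mathrm F_1,\mathrm F_2)(\mathbf x)+\lambda\|\mathbf x\|_0\le\bar p$ for some $\mathbf x$. Here $\mathbf z=\mathbf 1$, so

$$
\mathrm F_2(\mathbf x)+\lambda\|\mathbf x\|_0=\bar p+\tfrac12\sum_{i:\,x_i\ne0}(x_i-1)^2 .
$$

This is at most $\bar p$ exactly when $\mathbf x=\mathbf 1-\mathbf 1_I$ for some $I$. In that case $\hat{\mathbf v}^{\mathrm T}\mathbf h=\delta(\Sigma-\sigma(I))$. If $\sigma(I)=\Sigma$, then $\mathrm F_1(\mathbf x)\le\mathrm F_2(\mathbf x)$ and $\mathbf x$ qualifies. Otherwise $\mathrm F_1(\mathbf x)\ge\frac12(\delta/\tau-\tau)^2\ge\frac12(n+1)^2>\bar p$. ∎

### E. Proof of Proposition 4

Take $\mathbf B$, $S$, $\eta$, $\boldsymbol\phi$ and $c_0$ from Lem. 5, and let $\mathbf x^\star=\mathbf 1_S$. Let $\mathbf r\in\mathbb R^{2k}$ be a unit vector orthogonal to the $k$ columns of $\mathbf B_S$. Since $\mathbf B\mathbf x^\star=k\mathbf e_1$, we have $r_1=0$. Set

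$$
\mathbf A=N\mathbf B,\qquad\mathbf y=Nk\mathbf e_1+\mathbf r,\qquad\lambda=1,
$$

with $N$ large. Below, the constants in $\mathcal O(\cdot)$ depend only on $k$ and $\mathbf B$.

*The minimizer.* We have $\mathrm P(\mathbf x^\star)=k+\frac12$. Suppose that $\mathbf x\in\mathbb R^n$ satisfies $\mathrm P(\mathbf x)\le k+\frac12$. Then $\|\mathbf x\|_0\le k$ and $\|\mathbf A(\mathbf x-\mathbf x^\star)\|\le1+\sqrt{2k+1}$. Any $2k$ columns of $\mathbf B$ are independent, so $\|\mathbf x-\mathbf x^\star\|=\mathcal O(1/N)$. For large $N$, the support of $\mathbf x$ is therefore $S$. Then $\mathrm P(\mathbf x)=k+\frac12+\frac12\|\mathbf A(\mathbf x-\mathbf x^\star)\|^2$, which forces $\mathbf x=\mathbf x^\star$. Thus $p^\star=k+\frac12$ and the box is $[-1,1]^n$.

*i)* Let $\mathbf x\in[-1,1]^n$ satisfy $\mathrm E(\mathbf x)+\|\mathbf x\|_0\le p^\star$. Then $\|\mathbf x\|_0\le k$ and $|\mathbf y^{\mathrm T}(\mathbf y-\mathbf A\mathbf x)|\le\|\mathbf y\|\sqrt{2k+1}=\mathcal O(N)$. Moreover,

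$$
\mathbf y^{\mathrm T}(\mathbf y-\mathbf A\mathbf x)=N^2k\,(k-\boldsymbol\phi^{\mathrm T}\mathbf x)+1-N\mathbf r^{\mathrm T}\mathbf B\mathbf x .
$$

Hence $\boldsymbol\phi^{\mathrm T}\mathbf x\ge k-\mathcal O(1/N)>k-\eta$ for large $N$. A point of the box with at most $k$ non-zero entries and a support other than $S$ has $\boldsymbol\phi^{\mathrm T}\mathbf x\le k-\eta$. So $\mathbf x$ has support $S$. By the proof of Prop. 1, the sets (6) are the coordinate projections of the set of these points. Thus $\mathcal X_j=\{0\}$ for $j\notin S$ and $0\notin\mathcal X_j$ for $j\in S$.

*ii)* Let $q=\lfloor c_0n\rfloor$. Consider a node with $|\nu_0|+|\nu_1|<q$ and $u_i=1$ for all $i\notin\nu_0$. Let $\nu'$ be this node or any of its possible children. For large $N$, Lem. 5 applied to $\mathbf b=\mathbf y/N$ gives $\mathbf x\in[0,1]^n$ which equals $0$ on $\nu_0'$, equals $1$ on $\nu_1'$, and satisfies $\mathbf A\mathbf x=\mathbf y$. The first row reads $\boldsymbol\phi^{\mathrm T}\mathbf x=k$. Whatever $\mathbf l\le\mathbf 0$ is,

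$$
\mathrm R^{\nu'}(\mathbf x)=\sum_ix_i\le\frac k{1-\eta}\le k+\tfrac14<p^\star .
$$

Steps (a) and (b) therefore fail. Step (c) cannot lower any $u_j$, since $x_j=1$ for $j\in\nu_1'$. It may raise $\mathbf l$, which does not affect the argument. The node must thus be branched, and both children inherit its upper bounds. By induction, the tree is complete down to depth $q$. ∎

### F. Proof of Proposition 5

We may assume $q\ge1$. Let $\varepsilon=1-1/\gamma$, and let $\mathcal J_i$ be the segment between $0$ and $\gamma x_i^\star$. Call a node *good for $F\subseteq T$* if:

- $\mathcal J_i\subseteq\mathcal X_i$ for all $i\in T\setminus F$;
- $\mathcal X$ contains a point $\boldsymbol\xi$ with $\xi_i=x_i^\star$ for $i\notin F$ and $\xi_i\in\{0,x_i^\star\}$ for $i\in F$.

The root is good for $\emptyset$. We claim that a node which is good for $F$, with $|F|<q$, remains so after a shrinking step. Let $W$ be the subspace of this step.

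Fix $j\in T\setminus F$ and $t\in\mathcal J_j$, and let $\mathbf x^\circ$ be $\boldsymbol\xi$ with its $j$-th entry replaced by $t$. The vector $\mathbf x^\circ-\mathbf x^\star$ is supported on at most $q$ indices of $T$. Its entries are bounded in magnitude by $\|\mathbf x_T^\star\|_\infty$, because $\gamma\le2$. Optimality of $\mathbf x^\star$ gives $\mathbf A_T^{\mathrm T}(\mathbf y-\mathbf A\mathbf x^\star)=\mathbf 0$, so

$$
f(\mathbf x^\circ)\le f(\mathbf x^\star)+\lambda\Lambda q .
$$

Let $U=T\setminus(F\cup\{j\})$, so that $|U|\ge|T|-q$. The polytope

$$
\Big\{\boldsymbol\theta\in[0,1]^U:\ \sum_{i\in U}(\gamma\theta_i-1)\,x_i^\star\,\boldsymbol\Pi_W\mathbf a_i=\mathbf 0\Big\}
$$

contains $\mathbf 1/\gamma$ and involves at most $d$ independent equations. Take a vertex $\boldsymbol\theta$ minimizing $\sum_i\theta_i$. It has at most $d$ fractional entries and at most $|U|/\gamma$ entries equal to one.

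Define $\mathbf x$ by $x_i=\gamma\theta_ix_i^\star$ on $U$ and $x_i=x_i^\circ$ elsewhere. Then $\mathbf x\in\mathcal X$, $\boldsymbol\Pi_W\mathbf A\mathbf x=\boldsymbol\Pi_W\mathbf A\mathbf x^\circ$ and $\|\mathbf x\|_0\le\|\mathbf x^\star\|_0-\varepsilon|U|+d$. Consequently,

$$
\mathrm Q_W(\mathbf x)\le p^\star+\lambda\big((\Lambda+\varepsilon)q-\varepsilon|T|+d\big)<p^\star ,
$$

where the last inequality uses $\varepsilon<1$ and the definition of $q$. The step therefore keeps $\mathbf x$. The new set is a product, and $j$ and $t$ were arbitrary, so the claim follows.

Such a node is not a leaf, since $q\le|T|$ and $\mathcal J_j$ contains both zero and non-zero values. Branching on $j\in T\setminus F$ creates two children which are good for $F\cup\{j\}$. Branching on any other index creates one child which is good for $F$. By induction from the leaves, a node which is good for $F$, with $|F|\le q$, has at least $2^{q-|F|}$ leaves in its subtree. ∎

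### G. Proof of Proposition 6

*i)* Let $S$ be the support of $\mathbf x^\dagger$. For all $i$, we have $|\mathbf a_i^{\mathrm T}\mathbf y-x_i^\dagger|\le\mu kL+\frac18\le\frac3{16}$. Thresholding at $\frac12$ therefore selects $S$.

A Neumann series bounds the $\ell_\infty$ operator norm of $(\mathbf A_S^{\mathrm T}\mathbf A_S)^{-1}$ by $1/(1-k\mu)\le\frac{16}{15}$. Hence $\|\hat{\mathbf x}-\mathbf x^\dagger\|_\infty\le\frac2{15}$. For $i\in S$, we get $|\hat x_i|\ge\frac{13}{15}$ and $\hat v_i=0$. For $i\notin S$, we get $|\hat v_i|\le\frac18+\frac2{15}k\mu\le\frac2{15}$.

Next, $\bar p\le\frac12\|\mathbf n\|^2+\lambda k\le2\lambda k$, so $s\le3k$. Since $1-3k\mu\ge\frac{13}{16}$, condition (7) holds with $\kappa=\frac34$. In Lem. 2, all $\omega_i$ are positive, because

$$
\tfrac38\big(\tfrac{13}{15}\big)^2>\tfrac18>\tfrac23\big(\tfrac2{15}\big)^2 .
$$

Thus $\Gamma=0$ and $\mathcal X_j\subseteq\{\hat x_j\}$. Safety gives equality and shows that $\hat{\mathbf x}$ is the unique minimizer.

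*ii)* The claim is trivial if $k'\le2d$. Otherwise, apply Prop. 5 with $\gamma=2$ and $T=\{i:0<|\hat x_i|\le M/2\}$. We have $\Lambda\le4\cdot\frac{17}{16}\big(\frac{17}{15}L\big)^2\le6L^2$, so $\Lambda+1\le7L^2$. ∎

## Appendix B. Technical Lemmas

**Lemma 3.** *Let $\mathbf b\in\mathbb R_+^n$ and $I\subseteq\{1,\dots,n\}$. For $j\in I$ and $k\ge0$,*

$$
\mathrm{top}_k(\mathbf b,I\setminus j)=\min\big(\mathrm{top}_k(\mathbf b,I),\ \mathrm{top}_{k+1}(\mathbf b,I)-b_j\big). \tag{11}
$$

*Let $(\varrho_k)_{0\le k\le K'}$ be non-increasing and concave, with each term computable in constant time. Then the $n$ numbers $\max_{0\le k\le K'}(\mathrm{top}_k(\mathbf b,I\setminus j)+\varrho_k)$, $1\le j\le n$, can be computed in $\mathcal O(n)$ operations overall.*

*Proof.* Let $\beta_1\ge\beta_2\ge\cdots$ be the sorted entries of $\mathbf b_I$, padded with zeros. If $j$ has rank at most $k$, then $b_j\ge\beta_{k+1}$ and both sides of (11) equal $\mathrm{top}_{k+1}(\mathbf b,I)-b_j$. Otherwise $b_j\le\beta_{k+1}$ and both sides equal $\mathrm{top}_k(\mathbf b,I)$.

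Since $\varrho$ is non-increasing, we may assume $K'\le|I|$. The numbers $\delta_k=\varrho_{k-1}-\varrho_k$ are non-decreasing. The indices $1\le k\le K'$ with $\beta_k\ge\delta_k$ thus form an initial segment $\{1,\dots,k^\ast\}$, possibly with $k^\ast=0$.

The sorted entries $\beta_k'$ of $\mathbf b_{I\setminus j}$ satisfy $\beta_{k+1}\le\beta_k'\le\beta_k$. The maximized expression changes by $\beta_k'-\delta_k$ between $k-1$ and $k$. For $k<k^\ast$, we have $\beta_k'\ge\beta_{k^\ast}\ge\delta_{k^\ast}\ge\delta_k$. For $k>k^\ast$, we have $\beta_k'\le\beta_k<\delta_k$. For every $j$, the maximum is therefore attained at $[k^\ast-1]_+$ or at $k^\ast$.

We find $k^\ast$ by bisection on the rank. Each step selects the median of the remaining entries in linear time [21], tests whether its rank $k$ satisfies $k\le K'$ and $\beta_k\ge\delta_k$, and discards half of the entries. The total cost is $\mathcal O(n)$. Three more selections give $\mathrm{top}_k(\mathbf b,I)$ for $|k-k^\ast|\le1$. Each $j$ then takes constant time, by (11) if $j\in I$ and directly otherwise. ∎

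**Lemma 4.** *Consider the data of Prop. 2, with $m\ge s+2$. If $\|\mathbf x-\hat{\mathbf x}\|_0\le s$, then $\mathrm E(\mathbf x)=\max(\mathrm F_1(\mathbf x),\mathrm F_2(\mathbf x))$, where $\mathrm F_1$ and $\mathrm F_2$ are defined in (10).*

*Proof.* For any instance of $\mathcal I$, the loss at $\mathbf x$ equals $\frac12\|\hat{\mathbf w}\|^2-\hat{\mathbf v}^{\mathrm T}\mathbf h+\frac12\|\mathbf A'\mathbf h\|^2$. By (7) and the Cauchy–Schwarz inequality,

$$
\|\mathbf A'\mathbf h\|^2\ge a\triangleq\max\big(\kappa\|\mathbf h\|^2,(\mathbf g^{\mathrm T}\mathbf h)^2\big).
$$

It remains to build, for $\mathbf h\ne\mathbf 0$ and $\varepsilon>0$, an instance of $\mathcal I$ with $\|\mathbf A'\mathbf h\|^2=a+\varepsilon$.

Choose an orthonormal basis of $\mathbb R^m$ in which $\hat{\mathbf w}=\|\hat{\mathbf w}\|\mathbf e_1$. Let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathbf h^\perp$. The images under $\boldsymbol\Pi$ of the coordinate subspaces of dimension $s$ are finitely many, and have dimension at most $m-2$. A generic $\boldsymbol\Phi\in\mathbb R^{(m-2)\times n}$ is injective on each of them. With $\theta^2=a+\varepsilon-(\mathbf g^{\mathrm T}\mathbf h)^2$ and $N>0$, set

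$$
\mathbf A'=\begin{pmatrix}\mathbf g^{\mathrm T}\\ \theta\,\mathbf h^{\mathrm T}/\|\mathbf h\|^2\\ N\boldsymbol\Phi\boldsymbol\Pi\end{pmatrix},\qquad\mathbf y'=\hat{\mathbf w}+\mathbf A'\hat{\mathbf x}.
$$

Then $\mathbf A'^{\mathrm T}\hat{\mathbf w}=\hat{\mathbf v}$ and $\|\mathbf A'\mathbf h\|^2=a+\varepsilon$.

To check (7), consider the unit vectors with at most $s$ non-zero entries whose image under the first two rows has squared norm at most $\kappa$. They form a compact set, which excludes $\pm\mathbf h/\|\mathbf h\|$ because $a+\varepsilon>\kappa\|\mathbf h\|^2$. The map $\boldsymbol\Phi\boldsymbol\Pi$ does not vanish on this set, so the norm of its values there is bounded away from zero. Hence (7) holds for large $N$. ∎

The last lemma uses Kashin's theorem [22]: there is an absolute constant $C$ such that every $\mathbb R^{2p}$ has a $p$-dimensional subspace on which $\|\mathbf g\|\le C\|\mathbf g\|_1/\sqrt{2p}$.

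**Lemma 5.** *Let $c_0=(16(C+1))^{-2}$, $n=8k$ and $S=\{1,\dots,k\}$. There exist $0<\eta\le1/(8k)$ and $\mathbf B\in\mathbb R^{2k\times n}$ such that:*

*i) the first row $\boldsymbol\phi^{\mathrm T}$ of $\mathbf B$ equals $1$ on $S$ and $1-\eta$ elsewhere, and $\mathbf B\mathbf 1_S=k\mathbf e_1$;*

*ii) any $2k$ columns of $\mathbf B$ are linearly independent;*

*iii) for every $\mathbf b$ in some neighborhood of $k\mathbf e_1$, every $J$ with $|J|\le c_0n$ and every $\boldsymbol\zeta\in\{0,1\}^J$, there is $\mathbf x\in[0,1]^n$ with $\mathbf x_J=\boldsymbol\zeta$ and $\mathbf B\mathbf x=\mathbf b$.*

*Proof.* Let $V$ consist of the vectors $\boldsymbol\xi=(\mathbf g,-\mathbf g)+\sigma\mathbf 1$, where $\sigma\in\mathbb R$ and $\mathbf g$ ranges over a Kashin subspace of $\mathbb R^{4k}$. Then $\dim V=2k+1$. We have

$$
\|\boldsymbol\xi\|_1=2\sum_i\max(|g_i|,|\sigma|)\ge\max(2\|\mathbf g\|_1,n|\sigma|),
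$$

and therefore

$$
\|\boldsymbol\xi\|\le\sqrt2\|\mathbf g\|+\sqrt n|\sigma|\le(C+1)\|\boldsymbol\xi\|_1/\sqrt n .
$$

It follows that $\|\boldsymbol\xi_J\|_1\le\sqrt{|J|}\,\|\boldsymbol\xi\|\le\|\boldsymbol\xi\|_1/16$ whenever $|J|\le c_0n$.

Let $\mathbf x^\circ=\mathbf 1/8$. The space $V\cap(\mathbf 1_S-\mathbf x^\circ)^\perp$ contains $\mathbf 1$ and has dimension at least $2k$. Take $2k$ independent vectors in it, starting with $\mathbf 1$, as the rows of a matrix $\mathbf B_0$. By subtracting multiples of the first row, we make the other rows orthogonal to $\mathbf 1_S$. Then $\mathbf B_0\mathbf x^\circ=\mathbf B_0\mathbf 1_S=k\mathbf e_1$.

Let $\mathcal Z=\{\mathbf x\in[0,1]^n:\mathbf x_J=\boldsymbol\zeta\}$. For a unit vector $\boldsymbol\omega$ and $\boldsymbol\xi=\mathbf B_0^{\mathrm T}\boldsymbol\omega\in V$,

$$
\max_{\mathbf x\in\mathcal Z}\boldsymbol\omega^{\mathrm T}(\mathbf B_0\mathbf x-k\mathbf e_1)=\max_{\mathbf x\in\mathcal Z}\boldsymbol\xi^{\mathrm T}(\mathbf x-\mathbf x^\circ)\ge\tfrac18\|\boldsymbol\xi_{J^c}\|_1-\|\boldsymbol\xi_J\|_1\ge\tfrac7{128}\|\boldsymbol\xi\|_1 .
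$$

Since $\mathbf B_0$ has full row rank, this is bounded away from zero uniformly in $\boldsymbol\omega$, $J$ and $\boldsymbol\zeta$. For all $(\mathbf B,\mathbf b)$ close enough to $(\mathbf B_0,k\mathbf e_1)$, we thus have $\max_{\mathbf x\in\mathcal Z}\boldsymbol\omega^{\mathrm T}(\mathbf B\mathbf x-\mathbf b)>0$ for every unit $\boldsymbol\omega$. No hyperplane then separates $\mathbf b$ from the compact convex set $\mathbf B\mathcal Z$, so $\mathbf b\in\mathbf B\mathcal Z$. Hence iii) holds for every $\mathbf B$ close enough to $\mathbf B_0$.

Now replace the first row of $\mathbf B_0$ by $\boldsymbol\phi^{\mathrm T}$, with $\eta$ small. This row has no zero entry, so each $2k\times2k$ minor is a non-zero polynomial in the entries of the other rows. An arbitrarily small perturbation of those rows gives ii). Finally, subtract from each of them the small multiple of $\boldsymbol\phi^{\mathrm T}$ which makes it orthogonal to $\mathbf 1_S$ again. This preserves the minors and gives i). ∎
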